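# Exact Minimax Rate of the High Dimensional Ensemble Kalman Analysis with Sparse Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble Kalman filter (EnKF) must learn from $n$ forecasts how $q$ observations should correct a state of dimension $p$. For forecast error covariances with $\max_i\sum_j|\sigma_{ij}|^\gamma\le c_0$, Wang, Sun and Chen (2025) bound the one-step mean square error per coordinate of the thresholded EnKF by $n^{-1}+(q/p)c_0^2(n^{-1}\log p)^{1-\gamma}$. This paper finds how far that bound can be lowered. We consider independent Gaussian forecasts with well-conditioned covariances, and average the error over the observations. The minimax error at the least favourable bounded observation operator is determined up to constant factors. The lower bound assumes $n\ge\log^2p$ and $c_0n^{\gamma/2}\le p^{-\delta}\sqrt{pq}$ for a fixed $\delta>0$. For example, if $\gamma=0$ and $c_0^{-2}\log p\le q/p\le1/\log p$, the rate is
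$$\frac1n+\min\Big\{\frac qp,\ \frac{c_0}n\sqrt{\frac{q\log p}p}\Big\}.$$
Thus the square root of the observed fraction $q/p$ appears. The rate is attained by an estimator computed by convex programming, without knowledge of $\gamma$ or $c_0$. Thresholding at its usual level can miss the rate by a power of $n$.

## 1 Introduction

The Kalman filter (Kalman, 1960) corrects a model forecast with observations, using weights determined by the forecast error covariance. In geophysical applications this matrix is too large to propagate, so the EnKF (Evensen, 1994) estimates it from an ensemble of forecasts. The ensemble size $n$ is usually far below the state dimension $p$, and the estimate has to be regularized. The number $q$ of observations is also often far below $p$. Many observations, such as satellite measurements, are averages over a footprint containing many grid cells.

Wang, Sun and Chen (2025), abbreviated WSC below, proposed high dimensional EnKFs based on banding, tapering and thresholding. Thresholding is meant for situations in which fronts or terrain destroy the spatial ordering of the correlations. For the corresponding sparse class, their one-step bound on the mean square error (MSE) per coordinate is
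$$\frac1n+\frac qp\,c_0^2\Big(\frac{\log p}n\Big)^{1-\gamma}.\tag{1.1}$$
It holds for any bounded observation operator, and its covariance term is proportional to $q/p$.

Al-Ghattas and Sanz-Alonso (2024) and Al-Ghattas et al. (2025) also control thresholded ensemble updates through the spectral norm error of the covariance estimate. Al-Ghattas et al. (2024) give lower bounds for that error. Cheng, Sanz-Alonso and Waniorek (2026) obtain time-uniform bounds for localized filters in weakly coupled linear systems. For the sparse covariance itself, the spectral and Frobenius rates of Bickel and Levina (2008) were shown to be optimal by Cai and Zhou (2012), under growth conditions on $c_0$ and $p$. Taking the better of the two norms improves (1.1) to
$$\frac1n+\min\Big\{\frac qp\,c_0^2\Big(\frac{\log p}n\Big)^{1-\gamma},\ c_0\Big(\frac{\log p}n\Big)^{1-\gamma/2}\Big\}.\tag{1.2}$$
This is the best bound that we know how to deduce from earlier work. Its ingredients are optimal, but the analysis needs the covariance only along $q$ known directions.

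This paper determines the minimax MSE of one analysis step in the Gaussian, well-conditioned case, including all logarithmic factors. The upper bound needs no relation between the ensemble size, the dimension and the sparsity. The matching lower bound holds under the growth conditions stated in the abstract, and applies to every function of the ensemble and the observations. The rate can be smaller than (1.2) by a power of $n$. Footprint averages are least favourable, and over a wide range their error scales as $\sqrt{q/p}$. For point observations it scales as $q/p$.

The phenomenon is related to the estimation of one linear functional of a sparse vector, studied by Cai and Low (2004), Collier et al. (2017, 2018) and Xie and Huang (2025). Our lower bound borrows their sparse mixtures, and follows Cai and Zhou (2012) in combining mixtures with a sum over separate tests. The upper bound must treat $q$ functionals with arbitrary overlaps. For this we split each column of the sample covariance into layers by magnitude, and apply a weighted Dantzig selector (Candès and Tao, 2007) to each layer.

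Section 2 recalls the analysis step and defines the risk. Section 3 presents the estimator and the matching bounds. Section 4 treats thresholding and point observations, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Material at the end.

## 2 Review on the Kalman and Ensemble Kalman Analyses

We fix an assimilation time and omit it from the notation. Given the past observations, the state $x\in\mathbb R^p$ has mean $x^f$ and covariance $\Sigma=(\sigma_{ij})$. The new observation is $y=Hx+\varepsilon$, where $\varepsilon\sim N_q(0,R)$ is independent noise and $H,R$ are known. The oracle analysis is
$$x^a=x^f+K(y-Hx^f),\qquad K=\Sigma H^{\rm T}(H\Sigma H^{\rm T}+R)^{-1}.$$

Both $x^f$ and $\Sigma$ are unknown. Let $\bar x$ and $S$ be the sample mean and covariance of the forecast ensemble $x_1^f,\dots,x_n^f$. A covariance estimator $\hat\Sigma$ gives the EnKF analysis
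$$\hat x^a=\bar x+\hat K(y-H\bar x),\qquad\hat K=\hat\Sigma H^{\rm T}(H\hat\Sigma H^{\rm T}+R)^{-1}.\tag{2.1}$$
The thresholded filter uses $\hat\Sigma=[S_{ij}\mathbf 1(|S_{ij}|\ge\tau)]$, with $\tau$ a large multiple of $\sqrt{n^{-1}\log p}$.

For $0\le\gamma<1$, $c_0\ge2$ and $0<\varepsilon_0\le1/2$, define
$$\mathcal U=\Big\{\Sigma:\ \max_i\sum_j|\sigma_{ij}|^\gamma\le c_0,\quad\varepsilon_0I\preceq\Sigma\preceq\varepsilon_0^{-1}I\Big\},$$
where $0^0=0$. This is the thresholding class of WSC with the largest eigenvalue also bounded. The minimax risk is
$$\mathcal R(H,R)=\inf_{\hat x}\ \sup_{x^f\in\mathbb R^p,\ \Sigma\in\mathcal U}p^{-1}\,\mathbb E\|\hat x-x^a\|^2 .$$
The infimum is over all functions of the ensemble and $y$, and the expectation is over both. WSC state their bound conditionally on $y$, and averaging it over $y$ gives (1.1). In the Gaussian case $x^a=\mathbb E(x\mid y)$, so our risk is also the excess MSE over the Kalman filter in estimating $x$.

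## 3 Optimal Convergence of the Ensemble Kalman Analysis

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Put
$$\rho=q/p,\qquad L=\log p,\qquad s=c_0n^{\gamma/2}.$$
A row of $\Sigma\in\mathcal U$ has at most $s$ entries of size $n^{-1/2}$ or more. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\varepsilon_0$, $\gamma$ and the $\delta$ below. We always take $n\ge2$, $p\ge8$ and $1\le q\le p$.

**Assumption 1.** The vectors $x,x_1^f,\dots,x_n^f$ are independent $N_p(x^f,\Sigma)$, with $\Sigma\in\mathcal U$.

**Assumption 2.** $\|H\|\le1$ and $\varepsilon_0I\preceq R\preceq\varepsilon_0^{-1}I$.

**Assumption 3.** $n\ge L^2$, and $s\le p^{-\delta}\sqrt{pq}$ for a fixed $\delta\in(0,1)$.

Assumption 1 is the Gaussian case of the sampling scheme in Theorem 3.1 of WSC. In Assumption 2, any other constant bound on $\|H\|$ reduces to 1 by rescaling $y$. Assumption 3 is used only for lower bounds. Its second part holds for every $q$ when $s\le p^{1/2-\delta}$.

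The first lemma identifies the covariance loss that matters. It rests on a standard perturbation identity for the gain; see Kwiatkowski and Mandel (2015) and Lemma 3.1 of WSC for related spectral norm bounds.

**Lemma 3.1.** *Under Assumptions 1 and 2, let $\hat\Sigma$ be a function of the ensemble with $0\preceq\hat\Sigma\preceq\varepsilon_0^{-1}I$. Then the analysis (2.1) satisfies*
$$\mathbb E\|\hat x^a-x^a\|^2\le C\big\{p/n+\mathbb E\|H(\hat\Sigma-\Sigma)\|_F^2\big\}.$$

### 3.1 Layered estimation of the forecast error covariance matrix

Let $h_j$ be the $j$th column of $H$. Put $b_j=\|h_j\|\sqrt L$ and $\|\mu\|_b=\sum_jb_j|\mu_j|$. Define
$$g_t(z)=\operatorname{sign}(z)\min\{|z|,(2t-|z|)_+\},$$
which is the part of $z$ removed by the firm shrinkage of Gao and Bruce (1997).

For $l=0,1,\dots$, let $t_{jl}$ be the smallest power of 2 that is at least $3\sqrt{l+1}+2^lb_j$. The layers of $Y\in\mathbb R^p$ are the vectors $f_l(Y)$ with coordinates
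$$f_0(Y)_j=g_{t_{j0}}(Y_j),\qquad f_l(Y)_j=g_{t_{jl}}(Y_j)-g_{t_{j,l-1}}(Y_j)\quad(l\ge1).$$
They sum to $Y$, and at most $2p$ of them are nonzero. The estimator has three steps.

**Step (i).** For each $i\le p$, put $\eta_i=[S_{ii}/\{\varepsilon_0(n-1)\}]^{1/2}$. Let $Y^{(i)}$ be the $i$th column of $S$ divided by $\eta_i$.

**Step (ii).** For each $Y=Y^{(i)}$ and each nonzero layer, let $\hat\mu_l$ solve the linear program
$$\min_\mu\|\mu\|_b\quad\text{subject to}\quad|h_j^{\rm T}H\{f_l(Y)-\mu\}|\le100\cdot2^{-l}b_j\quad(j\le p).\tag{3.1}$$
Set $\hat\mu_l=0$ for zero layers, and put $\mathcal A(Y)=\sum_l\hat\mu_l$.

**Step (iii).** Let $\check\Sigma$ have columns $\eta_i\mathcal A(Y^{(i)})$. Let $\hat\Sigma$ minimize $\|H(A-\check\Sigma)\|_F$ over symmetric $A$ with $0\preceq A\preceq\varepsilon_0^{-1}I$.

Ties are resolved by any measurable rule. The procedure uses $H$ and $\varepsilon_0$, but neither $\gamma$ nor $c_0$. Sampling noise rarely reaches the higher layers, which is why their tolerances in (3.1) can be smaller.

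The rate is described by $\Psi=\Psi(s,\rho)=\Psi_1+\Psi_2$, where
$$\begin{aligned}
\Psi_1&=\min\Big\{s\sqrt{\rho L},\ \ \rho s^2\log^{1-\gamma}\Big(e+\frac L{\rho s^2}\Big)\Big\},\\
\Psi_2&=\min\Big\{s(\rho L)^{1-\gamma/2},\ \ \rho\,(sL^{1-\gamma})^{2/(2-\gamma)}\Big\}.
\end{aligned}\tag{3.2}$$

**Proposition 3.1.** *Under Assumptions 1 and 2, the layered estimator satisfies $\|H(\hat\Sigma-\Sigma)\|_F^2\le Cq$, and*

*(i)* $\displaystyle\ \mathbb E\|H(\hat\Sigma-\Sigma)\|_F^2\le\frac Cn\Big[p+\sum_{i,j}b_j\min\{\sqrt n|\sigma_{ij}|,\ 1+b_j\}\Big]$;

*(ii)* $\ \mathbb E\|H(\hat\Sigma-\Sigma)\|_F^2\le Cp(1+\Psi)/n$.

Part (i) adapts to the particular $H$ and $\Sigma$. A weakly observed coordinate enters it through $\|h_j\|$. The average of $\|h_j\|^2$ is at most $\rho$, which accounts for the factor $\sqrt\rho$ in part (ii).

### 3.2 Minimax rate of the high dimensional analysis

Lemma 3.1 and Proposition 3.1 immediately give the upper bound.

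**Theorem 3.1.** *Under Assumptions 1 and 2, the analysis (2.1) with the layered estimator satisfies*
$$p^{-1}\mathbb E\|\hat x^a-x^a\|^2\le C\Big[\frac1n+\min\Big\{\rho,\frac\Psi n\Big\}\Big].$$

To compare this with (1.1), put $s_*=sL^{-\gamma/2}$. The second term of (1.1) equals $\rho Ls_*^2/n$. Suppose that $p,s_*\to\infty$ and that this term is of larger order than $1/n$. Then eventually
$$\Psi_1\le\rho Ls_*^2\Big\{\frac{\log(e+L^2)}L\Big\}^{1-\gamma},\qquad\Psi_2\le\rho Ls_*^{2/(2-\gamma)}.$$
Hence Theorem 3.1 improves the order of (1.1) along every such sequence.

For the lower bound, let $q_0=\min\{q,\lfloor p/8\rfloor\}$ and $m_*=\lfloor p/(8q_0)\rfloor$. For $1\le m\le m_*$, divide the first $q_0m$ coordinates into consecutive footprints $F_1,\dots,F_{q_0}$ of length $m$. Let $H_m$ have rows $m^{-1/2}\mathbf 1_{F_k}^{\rm T}$, followed by $q-q_0$ zero rows. Then $\|H_m\|=1$.

**Theorem 3.2.** *Under Assumptions 1 and 3,*
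$$\sup_{H,R}\mathcal R(H,R)\ \asymp\ \mathcal R(H_{m_*},I)\ \asymp\ \frac1n+\min\Big\{\rho,\frac\Psi n\Big\},$$
*where the supremum is over all pairs satisfying Assumption 2.*

The least favourable operator depends only on $p$ and $q$. For exactly sparse rows, meaning $\gamma=0$, and $c_0\ge L$, there are three regimes.

| Observed fraction | Order of $\Psi$ |
|---|---|
| $\rho\le L/c_0^2$ | $\rho c_0^2\log\{e+L/(\rho c_0^2)\}$ |
| $L/c_0^2\le\rho\le1/L$ | $c_0\sqrt{\rho L}$ |
| $\rho\ge1/L$ | $c_0\rho L$ |

The corresponding quantity is $\rho c_0^2L$ in (1.1), and $c_0L\min\{1,\rho c_0\}$ in (1.2).

**Remark 1.** Here is an informal account of the middle regime. Give an unobserved coordinate a covariance of order $n^{-1/2}$ with $\sqrt{mL}$ cells of one footprint, where $m\asymp1/\rho$. The ensemble cannot identify this coordinate among polynomially many candidates. Nevertheless, the small covariances add up to a gain entry of order $\sqrt{L/n}$. A row has room for about $s/\sqrt{mL}$ such groups, so its squared error is of order $s\sqrt{\rho L}/n$.

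## 4 Thresholding and Point Observations

The gap between (1.2) and Theorem 3.1 cannot be closed by a better analysis of the usual thresholded filter.

**Theorem 4.1.** *Suppose Assumptions 1 and 3 hold, $c_0(L/n)^{(1-\gamma)/2}\le1$, and $p$ is sufficiently large. Take $H=H_{m_*}$ and $R=I$. There are an absolute constant $M_0$ and a $\Sigma\in\mathcal U$ such that, for every threshold $\tau\ge M_0\sqrt{L/n}$, the thresholded filter satisfies*
$$p^{-1}\mathbb E\|\hat x^a-x^a\|^2\ge c\min\big\{\rho c_0^2(L/n)^{1-\gamma},\ c_0(L/n)^{1-\gamma/2}\big\}.$$

Under these conditions, the covariance term in (1.1) is sharp for thresholding when $\rho s_*\le1$.

For example, take $\gamma=0$, $p=n^2$ and $c_0\asymp p/q\asymp n^\beta$, with $0<\beta<1/2$. Thresholding has worst-case error at least of order $n^{\beta-1}\log n$. The minimax error is of order $n^{\beta/2-1}\sqrt{\log n}$.

The operator $H_1$ observes individual coordinates. Its risk is the familiar Frobenius rate, restricted to $q$ columns.

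**Theorem 4.2.** *Under Assumptions 1 and 3, if $q\le p/8$, then*
$$\mathcal R(H_1,I)\asymp\frac1n+\rho\min\{1,\ c_0(L/n)^{1-\gamma/2}\}.$$

For both $H_1$ and $H_{m_*}$, the oracle increment $x^a-x^f$ has mean square of order $\rho$ per coordinate. Recovering it with vanishing relative error therefore means having risk $o(\rho)$. Take $\gamma=0$, $q\le p/8$ and $c_0\ge\sqrt{L/\rho}$, under Assumptions 1 and 3. The necessary and sufficient ensemble sizes are
$$n\gg\frac pq+c_0\log p\quad\text{for }H_1,\qquad n\gg c_0\sqrt{\frac pq\log p}+c_0\log p\quad\text{for }H_{m_*}.$$
Footprint averages can thus require a much larger ensemble than the same number of point observations.

## 5 Discussion

For Gaussian, well-conditioned sparse forecasts, the one-step bound of WSC can be lowered to $n^{-1}+\min\{\rho,\Psi/n\}$. Under Assumption 3, no further improvement in order is possible uniformly over bounded observation operators. The improvement comes from aggregating covariances that are individually too small to survive thresholding.

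The results concern one analysis step, with error averaged over $y$. The upper bound uses Gaussian sampling, and we have not extended it to the non-Gaussian ensembles allowed by WSC or to the dependent ensembles produced by repeated cycling. The lower bound applies to methods that learn $\Sigma$ from the forecast ensemble and the observations, and does not cover specially designed model runs. The constants in (3.1) were chosen for the proof and have not been tuned numerically.

## Supplementary Material

It is convenient to write
$$u=\frac{s\sqrt{\rho L}}L,\qquad v=\frac{s(\rho L)^{1-\gamma/2}}L.$$
Then (3.2) becomes
$$\Psi_1=L\min\{u,\ u^2\log^{1-\gamma}(e+u^{-2})\},\qquad\Psi_2=L\min\{v,\ v^{2/(2-\gamma)}\}.$$
We use these formulas for all positive arguments $(s,\rho)$, with $L$ fixed. Directly from (3.2),
$$\Psi(\lambda s,\lambda'\rho)\le\lambda^2\lambda'\,\Psi(s,\rho)\qquad(\lambda,\lambda'\ge1).\tag{S.1}$$

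### S.1 The layered estimator for a Gaussian vector

The layers have three elementary properties.

(a) They sum to $Y$, and each coordinate is nonzero in at most two layers.

(b) The coordinate $f_l(Y)_j$ is an odd, 2-Lipschitz function of $Y_j$, with absolute value at most $\min\{|Y_j|,t_{jl}\}$.

(c) For $l\ge1$, it vanishes when $|Y_j|\le t_{j,l-1}$.

For (a), fix $z>0$. As $t$ increases through powers of 2, $g_t(z)$ increases from $0$ to $z$ and takes at most one intermediate value. Properties (b) and (c) follow from this monotonicity and the formula for $g_t$.

Call $Z\in\mathbb R^p$ *admissible* if $|h_j^{\rm T}Hf_l(Z)|\le100\cdot2^{-l}b_j$ for all $j$ and $l$. For $\theta\in\mathbb R^p$, define
$$D_k=\sum_jb_j\min\{|\theta_j|,\ \sqrt{k+1}+2^kb_j\},\qquad\mathcal D(\theta)=\min\Big\{D_0,\ \inf_{k\ge1}\big(2^{-k}D_k+D_k^2/L\big)\Big\}.$$

**Lemma S.1.** *If $Z$ is admissible, then $\|H\{\mathcal A(\theta+Z)-\theta\}\|^2\le C\mathcal D(\theta)$.*

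*Proof.* Put $\mu_l=f_l(\theta+Z)-f_l(Z)$. Then $\sum_l\mu_l=\theta$, and $\mu_l$ is feasible in (3.1). Hence $\Delta_l=\hat\mu_l-\mu_l$ satisfies
$$\|\Delta_l\|_b\le2\|\mu_l\|_b,\qquad|h_j^{\rm T}H\Delta_l|\le200\cdot2^{-l}b_j.$$
Fix $k\ge0$. In each cross term, use the first inequality for the lower layer and the second for the higher layer. This gives
$$\Big\|H\sum_{l\ge k}\Delta_l\Big\|^2\le2\sum_{k\le l\le l'}|\Delta_l^{\rm T}H^{\rm T}H\Delta_{l'}|\le C\sum_{l\ge k}2^{-l}\|\mu_l\|_b.\tag{S.2}$$
The triangle inequality gives
$$\Big\|H\sum_{l<k}\Delta_l\Big\|\le2L^{-1/2}\sum_{l<k}\|\mu_l\|_b.\tag{S.3}$$

By (a), for each $j$ at most four of the numbers $(\mu_l)_j$ are nonzero. By (b),
$$|(\mu_l)_j|\le C\min\{|\theta_j|,\ \sqrt{l+1}+2^lb_j\}.$$
The right side is nondecreasing in $l$, and it becomes nonincreasing after multiplication by $2^{-l}$. Thus (S.2) is at most $C2^{-k}D_k$, and (S.3) is at most $CD_k/\sqrt L$. When $k=0$, the sum in (S.3) is empty. ∎

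We next use the Gaussian Brascamp–Lieb inequality, in the form given by Chen, Dafnis and Paouris (2015, Theorem 1). If $Z\sim N(0,\Gamma)$ with $\Gamma\preceq I$ and all $\Gamma_{ii}>0$, then for nonnegative measurable $\phi_i$,
$$\mathbb E\prod_i\phi_i(Z_i)\le\prod_i\big\{\mathbb E\,\phi_i(Z_i)^{1/\Gamma_{ii}}\big\}^{\Gamma_{ii}}.\tag{S.4}$$

**Lemma S.2.** *If $Z\sim N_p(0,\Gamma)$ with $\Gamma\preceq I$, then for every fixed $\theta$,*
$$\mathbb E\|H\{\mathcal A(\theta+Z)-\theta\}\|^2\le C\{1+\mathcal D(\theta)\}.$$

*Proof.* We first show that $Z$ is admissible with high probability. Fix $l$ and $j$ with $h_j\ne0$, and put
$$\alpha=\frac{2^l\sqrt L}{16}\,\frac{H^{\rm T}h_j}{\|h_j\|}.$$
Then $\|\alpha\|^2\le4^lL/256$ and $|\alpha_i|\le2^lb_i/16$. The admissibility condition for $(j,l)$ is $|\alpha^{\rm T}f_l(Z)|\le100L/16$.

Apply (S.4) to $\exp\{\alpha^{\rm T}f_l(Z)\}$, omitting coordinates of zero variance. Write $\nu=\Gamma_{ii}^{-1/2}\ge1$ and $Z_i=\xi/\nu$, with $\xi$ standard normal. By oddness, the $i$th factor on the right of (S.4) is
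$$\big[\mathbb E\cosh\{\nu^2\alpha_if_l(Z)_i\}\big]^{1/\nu^2}.$$
For $l=0$, property (b) bounds this by $e^{\alpha_i^2/2}$.

For $l\ge1$, put $t=t_{i,l-1}$. Then $|\alpha_i|\le t/8$ and $t^2\ge9l$. The argument of the hyperbolic cosine vanishes unless $|\xi|>\nu t$. On that event its absolute value is at most $\nu|\alpha_i\xi|\le\xi^2/8$. Since $\cosh z\le1+z^2e^{|z|}/2$ and $\mathbb E\xi^2e^{3\xi^2/8}=8$, the expectation is at most
$$1+\tfrac12\nu^2\alpha_i^2\,\mathbb E\big[\xi^2e^{\xi^2/8}\mathbf 1(|\xi|>t)\big]\le1+4\nu^2\alpha_i^2e^{-t^2/4}.$$
The $i$th factor is therefore at most $\exp(4\alpha_i^2e^{-9l/4})$.

In both cases $\mathbb E\exp\{\pm\alpha^{\rm T}f_l(Z)\}\le e^{L/64}$. By Markov's inequality, the condition for $(j,l)$ fails with probability at most $2p^{-6}$. Moreover, $\max_i|Z_i|\le3\sqrt L$ outside an event of probability at most $2p^{-7/2}$. When this bound holds, (c) gives $f_l(Z)=0$ for all $l\ge L$. Hence $Z$ is admissible with probability at least $1-Cp^{-3}$, and Lemma S.1 applies on that event.

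For the remaining event, note that the zero vector is admissible. Applying Lemma S.1 to the decomposition $Y=Y+0$ gives, for every $Y$,
$$\|H\{\mathcal A(Y)-Y\}\|^2\le C\sum_jb_j(1+b_j)\le CpL.$$
The loss is thus always at most $CpL+2\|Z\|^2$. By Cauchy–Schwarz, the inadmissible event contributes at most $CpL\,p^{-3/2}\le C$. ∎

**Lemma S.3.** *Let $s',\rho'>0$. If $\sum_j|\theta_j|^\gamma\le s'$ and $\sum_j|\theta_j|^\gamma\|h_j\|^2\le s'\rho'$, then $\mathcal D(\theta)\le C\Psi(s',\rho')$.*

*Proof.* Evaluate $u,v,\Psi$ at $(s',\rho')$. Hölder's inequality gives $\sum_j|\theta_j|^\gamma\|h_j\|^\beta\le s'(\rho')^{\beta/2}$ for $1\le\beta\le2$. Using $\min(z,w)\le z^\gamma w^{1-\gamma}$, we obtain
$$D_k\le L\big\{u(k+1)^{(1-\gamma)/2}+v\,2^{k(1-\gamma)}\big\}.$$
If $\max(u,v)\ge1$, then $D_0\le L(u+v)\le2\Psi$.

Otherwise, choose $k\ge1$ with $2^{-k}\le\max\{u,v^{1/(2-\gamma)}\}<2^{1-k}$. Then $k+1\le C\log(e+u^{-2})$ and $v2^{k(1-\gamma)}\le2v^{1/(2-\gamma)}$. Put
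$$w=u\log^{(1-\gamma)/2}(e+u^{-2})+v^{1/(2-\gamma)}.$$
We have $D_k\le CLw$ and $2^{-k}\le w$, so $\mathcal D(\theta)\le CLw^2$. Finally, $Lw^2\le C\Psi$ because $u,v<1$. ∎

### S.2 Proofs of the upper bounds

*Proof of Lemma 3.1.* Both gains have norm at most $\varepsilon_0^{-2}$, and
$$\hat K-K=(I-KH)(\hat\Sigma-\Sigma)H^{\rm T}(H\hat\Sigma H^{\rm T}+R)^{-1}.$$
Thus $\|\hat K-K\|_F\le C\|H(\hat\Sigma-\Sigma)\|_F$. Next,
$$\hat x^a-x^a=(I-\hat KH)(\bar x-x^f)+(\hat K-K)(y-Hx^f).$$
The first term has mean square at most $Cp/n$. The innovation $y-Hx^f$ is centred, independent of the ensemble, and has covariance at most $2I/\varepsilon_0$. So the second term has mean square at most $C\,\mathbb E\|\hat K-K\|_F^2$. ∎

*Proof of Proposition 3.1.* The deterministic bound follows from $\|\hat\Sigma-\Sigma\|\le\varepsilon_0^{-1}$ and $\|H\|_F^2\le q$. The matrix $H\hat\Sigma$ is the Frobenius projection of $H\check\Sigma$ onto a closed convex set containing $H\Sigma$. It therefore suffices to prove (i) and (ii) for $\check\Sigma$.

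Fix $i$ and put $\chi=S_{ii}/\sigma_{ii}$, so that $(n-1)\chi\sim\chi^2_{n-1}$. Write $(n-1)S$ as a sum of $n-1$ outer products of independent $N(0,\Sigma)$ vectors. Regressing these vectors on their $i$th coordinates gives
$$Se_i=\chi\Sigma e_i+\sqrt{S_{ii}/(n-1)}\;G,$$
where $G\sim N(0,\Sigma-\Sigma e_ie_i^{\rm T}\Sigma/\sigma_{ii})$ is independent of $\chi$.

Hence $Y^{(i)}=\theta+Z$, with $\theta=\chi\Sigma e_i/\eta_i$ and $Z=\sqrt{\varepsilon_0}\,G$. The covariance of $Z$ is at most $I$. Also $\chi/n\le\eta_i^2\le C\chi/n$, which implies
$$|\theta_j|\le(1+\chi)\sqrt n\,|\sigma_{ij}|.\tag{S.5}$$
Apply Lemma S.2 conditionally on $\chi$, and use $\mathbb E(\chi-1)^2\|\Sigma e_i\|^2\le C/n$. This yields
$$\mathbb E\|H(\check\Sigma-\Sigma)e_i\|^2\le\frac Cn\big[1+\mathbb E\{\chi\mathcal D(\theta)\}\big].\tag{S.6}$$
The first three moments of $\chi$ are bounded uniformly in $n$. Using $\mathcal D\le D_0$ and (S.5), and summing over $i$, proves (i).

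For (ii), put $\rho_i=\rho+c_0^{-1}\sum_j|\sigma_{ij}|^\gamma\|h_j\|^2$. By (S.5), Lemma S.3 applies with $s'=(1+\chi)s$ and $\rho'=\rho_i$. Then (S.1) gives
$$\mathcal D(\theta)\le C(1+\chi)^2(\rho_i/\rho)\,\Psi(s,\rho).$$
The symmetry of $\Sigma$ implies $\sum_i\rho_i\le q+\|H\|_F^2\le2q$. Summing (S.6) proves (ii). ∎

### S.3 Proofs of the lower bounds

Throughout this section, $H=H_m$ and $R=I$. Note that
$$q/16\le q_0\le q,\qquad1/(16\rho)\le m_*\le2/\rho.$$

We begin with the error due to the unknown mean. If $\Sigma=I$, then $x^a=(I-H^{\rm T}H/2)x^f+H^{\rm T}y/2$. An estimator of $x^a$ therefore gives an estimator of $x^f$ with at most twice its error in norm. The data can be generated from $n+1$ independent $N_p(x^f,I)$ vectors, for which the minimax squared error is $p/(n+1)$. Thus
$$\mathcal R(H_m,I)\ge\frac1{4(n+1)}.\tag{S.7}$$

For the covariance term, take $x^f=0$ and $\Sigma=I+B+B^{\rm T}$. Here $B$ is supported on rows outside the footprints and columns inside them. We call these coordinates unobserved and observed, respectively. Then $\|B+B^{\rm T}\|=\|B\|$ and $HB=0$.

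The law of $y$ does not depend on $B$, and $y_1,\dots,y_{q_0}$ are independent $N(0,2)$. For unobserved $i$, we have $x_i^a=(BH^{\rm T}y)_i/2$. Given a rule $\hat x$ of finite risk, put $V_{ik}=\mathbb E_y(\hat x_iy_k)$, which is a function of the ensemble alone. Bessel's inequality gives
$$\mathbb E_y\|\hat x-x^a\|^2\ge\frac12\sum_{i\text{ unobserved}}\ \sum_{k\le q_0}\{V_{ik}-(BH^{\rm T})_{ik}\}^2.\tag{S.8}$$

We also need a random matrix bound. If a $p\times p$ matrix $X$ has entries $\pm\beta_{ij}$ with independent uniform signs, then
$$\mathbb E\|X\|^2\le C\Big(\max_i\sum_j\beta_{ij}^2+\max_j\sum_i\beta_{ij}^2+L\max_{i,j}\beta_{ij}^2\Big).\tag{S.9}$$
Bandeira and van Handel (2016, Theorem 3.1) prove the corresponding bound on $(\mathbb E\|X\|)^2$ for Gaussian entries. The Gaussian Poincaré inequality extends it to the second moment, and Jensen's inequality transfers it to signs.

**Lemma S.4.** *Let $n\ge L^2$ and $a>0$. Let $r,d,m$ be positive integers with*
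$$d\le m\le m_*,\qquad rda^\gamma\le s/2,\qquad rm\le p^{1-\delta/3}.$$
*Suppose that one of the following holds.*

*(A) $a^2=L/d$.*

*(B) $a^2\le3\log(1+mL/d^2)$, and either $r=1$ or $d\ge L/2$.*

*Then, for $p\ge p_0(\delta)$,*
$$\mathcal R(H_m,I)\ge c\rho\min\{1,\ rd^2a^2/n\}.$$

*Proof.* Put $\alpha^2=\epsilon\min\{a^2,n/(rd^2)\}$, where $\epsilon>0$ is a sufficiently small constant depending on $\delta$.

*Step 1: the prior.* In each footprint, select $d$ disjoint cells, each consisting of $m'=\lfloor m/d\rfloor$ coordinates. Put
$$N=\lceil rdm'/2\rceil,\qquad g=\lceil p/(4rm)\rceil.$$
Then $rm/4\le N\le rm$ and $g\ge p^{\delta/3}/4$. For large $p$ we have $Ng\le p/2$. We can therefore choose disjoint sets $I_1,\dots,I_N$ of unobserved coordinates, each of size $g$.

Introduce one *link* for each pair $(t,k)$ with $t\le N$ and $k\le q_0$. Its position consists of one row in $I_t$ and one column from each of the $d$ cells of $F_k$. Call a configuration of positions *valid* if each row is used by at most $r$ links and each column by at most $rd$ links.

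Suppose that some or all of the other links have been placed within these limits. At most $q_0/r\le g/2$ rows of $I_t$ are then full. In each cell of $F_k$, at most $(N-1)/(rd)<m'/2$ columns are full. In particular, valid configurations exist, by placing the links one at a time.

Choose a valid configuration uniformly. Conditionally on all other positions, the row and the $d$ columns of a given link are independent and uniform over the choices that are not full. Each has at least half of its original choices available.

Give every link an independent uniform sign. Let $B_{tk}$ have this sign times $\alpha/\sqrt n$ in the $d$ entries selected by the link, and zeros elsewhere. Different links have disjoint supports. Put $B=\sum_{t,k}B_{tk}$, and set
$$\Sigma=I+(B+B^{\rm T})\,\mathbf 1(\|B\|\le1/4).$$
The eigenvalues of $\Sigma$ lie in $[3/4,5/4]$. Each row satisfies
$$\sum_j|\sigma_{ij}|^\gamma\le1+rd(\alpha/\sqrt n)^\gamma\le1+c_0/2\le c_0.$$
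Hence $\Sigma\in\mathcal U$.

*Step 2: the norm restriction.* Write $B=\sum_{l\le d}B^{(l)}$, where $B^{(l)}$ retains the columns in the $l$th cell of every footprint. These matrices have disjoint column supports, so $\|B\|^2\le\sum_l\|B^{(l)}\|^2$.

Given the positions, the nonzero entries of each $B^{(l)}$ have independent signs. There are at most $r$ in a row and at most $rd$ in a column. By (S.9),
$$\mathbb E\|B\|^2\le Cd\alpha^2(rd+L)/n.$$
This is at most $C\epsilon$ when $d\ge L/2$. It is also at most $C\epsilon$ in case (A), since $n\ge L^2$. When $r=1$, the row and column sums give directly $\|B\|^2\le d^2\alpha^2/n\le\epsilon$.

For small $\epsilon$, it follows that $\mathbb P(\|B\|\le1/16)\ge1/2$. Also $\|B_{tk}\|\le\sqrt\epsilon\le1/16$ always. Consequently the event
$$\mathcal E_{tk}=\{\|B-B_{tk}\|\le1/8\}$$
has probability at least $1/2$. It depends only on the other links. On this event, $\|B\|\le1/4$ for every position of link $(t,k)$.

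*Step 3: the row of a link cannot be identified.* Condition on all other links and on the sign of link $(t,k)$, and suppose that $\mathcal E_{tk}$ holds. Then
$$\Sigma=(I/2+B_{tk}+B_{tk}^{\rm T})+W,$$
where $W$ is a known positive definite matrix. The ensemble can therefore be generated by adding independent $N(0,W)$ noise to $n$ draws from $N(0,I/2+B_{tk}+B_{tk}^{\rm T})$. It suffices to study these latter draws.

Let $P_i$ be their law when the row is $i$, averaged over the columns. Let $P_0=N(0,I/2)^{\otimes n}$. Consider two possible links $e_iz^{\rm T}$ and $e_iz'^{\rm T}$, and put $\Delta=e_iz^{\rm T}+ze_i^{\rm T}$ and $\Delta'=e_iz'^{\rm T}+z'e_i^{\rm T}$. By Gaussian integration, the product of their likelihood ratios has $P_0$-expectation
$$\det(I-4\Delta\Delta')^{-n/2}=(1-4z^{\rm T}z')^{-n}\le\exp(8nz^{\rm T}z').$$
Here we used $z,z'\perp e_i$ and $0\le z^{\rm T}z'\le1/256$.

For independent choices of columns, $nz^{\rm T}z'=\alpha^2O$, where $O$ counts the cells in which the choices agree. It is a sum of $d$ independent Bernoulli variables with means at most $2/m'\le4d/m$. Hence
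$$\log\mathbb E_0\Big(\frac{dP_i}{dP_0}\Big)^2\le\min\Big\{8\alpha^2d,\ \frac{4d^2}m(e^{8\alpha^2}-1)\Big\}\le96\epsilon L.$$
For the last inequality, use the first entry of the minimum in case (A). In case (B), use the second entry and the bound $(1+w)^{24\epsilon}-1\le24\epsilon w$, valid for $w\ge0$ and $24\epsilon\le1$.

Let $g'\ge g/2$ be the number of available rows. For any possibly randomized guess $\hat\imath$, two applications of Cauchy–Schwarz give
$$\frac1{g'}\sum_iP_i(\hat\imath=i)\le\frac{p^{48\epsilon}}{g'}\sum_iP_0(\hat\imath=i)^{1/2}\le\Big(\frac{p^{96\epsilon}}{g'}\Big)^{1/2}.$$
If $96\epsilon\le\delta/6$ and $p$ is large, this is at most $1/2$.

*Step 4: summing the losses.* Restrict column $k$ of $BH^{\rm T}$ to the rows in $I_t$. This subvector is $\pm d\alpha(mn)^{-1/2}e_i$, where $i$ is the row of link $(t,k)$. Given the sign, guess $i$ by choosing the candidate nearest to the same subvector of $V$. A wrong guess entails squared error at least $d^2\alpha^2/(2mn)$.

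By Steps 2 and 3, with probability at least $1/4$ the event $\mathcal E_{tk}$ holds and the guess is wrong. The $Nq_0$ subvectors are disjoint. Averaging (S.8) over the prior therefore gives
$$\mathcal R(H_m,I)\ge c\,\frac{Nq_0}p\,\frac{d^2\alpha^2}{mn}\ge c\rho\,\frac{rd^2\alpha^2}n,$$
which proves the lemma. ∎

*Proof of Theorem 3.2.* Theorem 3.1 gives the upper bound. For the lower bound, take $m=m_*\asymp1/\rho$. Assumption 3 implies
$$u,v\le s\sqrt\rho\le qp^{-\delta}.$$
If $p$ is bounded or $q\le p^{\delta/2}$, then $\Psi\le L(u+v)\le C$, and (S.7) suffices.

We may thus assume that $p$ is large and $q>p^{\delta/2}$. Any $r\le C(1+u+v)$ then satisfies $rm\le Cp^{1-\delta/2}\le p^{1-\delta/3}$. We treat the two parts of $\Psi$ separately.

*The term $\Psi_2$.* Put $J=(s_*/2)^{2/(2-\gamma)}$. We have $J\ge1$, because $c_0\ge2$ and $n\ge L$. Choose
$$d=\lfloor\min(m,J)\rfloor,\qquad a^2=L/d,\qquad r=\Big\lfloor\frac s{2da^\gamma}\Big\rfloor=\big\lfloor(J/d)^{1-\gamma/2}\big\rfloor.$$
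Note that $(\rho J)^{1-\gamma/2}=v/2$. Either $r=1$, or $d=m$ and $r\le Cv$. So case (A) of Lemma S.4 applies, and
$$\rho rd^2a^2\asymp\rho L\,d^{\gamma/2}J^{1-\gamma/2}\asymp L\min\{(\rho J)^{1-\gamma/2},\ \rho J\}\asymp\Psi_2.$$
The risk is therefore at least $c\min\{\rho,\Psi_2/n\}$.

*The term $\Psi_1$ when $m<L$.* Here $\rho L\ge1/16$, so $v=u(\rho L)^{(1-\gamma)/2}\ge u/4$. For $u<1$,
$$u^2\log^{1-\gamma}(e+u^{-2})\le Cu^{1+\gamma}\le Cu^{2/(2-\gamma)}.$$
For $u\ge1$ we have $\Psi_1=Lu$. In either case $\Psi_1\le C\Psi_2$, and the preceding bound suffices.

*The term $\Psi_1$ when $m\ge L$.* Choose
$$a^2=\log(e+u^{-2}),\qquad d=\Big\lfloor\min\Big\{\sqrt{mL},\frac s{2a^\gamma}\Big\}\Big\rfloor,\qquad r=\Big\lfloor\frac s{2da^\gamma}\Big\rfloor.$$
For large $p$, we have $1\le a^2\le\log(e+pL)\le n$. This ensures that $1\le d\le m$ and $r\ge1$.

Put $w=mL/d^2$. Then $w\ge\max\{1,u^{-2}/4\}$, and hence
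$$a^2\le\log(e+4w)\le3\log(1+w).$$
If $r>1$, then $d=\lfloor\sqrt{mL}\rfloor\ge L/2$ and $r\le Cu$. So case (B) applies, and
$$\rho rd^2a^2\asymp\rho sda^{2-\gamma}\asymp\min\{s\sqrt{\rho L}\,a^{2-\gamma},\ \rho s^2a^{2-2\gamma}\}\ge\Psi_1.$$
The risk is therefore at least $c\min\{\rho,\Psi_1/n\}$.

Combining these bounds with (S.7) completes the proof. ∎

### S.4 Proofs for Section 4

*Proof of Theorem 4.1.* Let $m=m_*$ and $d=\lfloor s_*/2\rfloor\ge1$. For large $p$, we have $d\le p^{1-\delta}\le p/16\le q_0m$.

Cut the observed coordinates into consecutive runs of length $d$, discarding the remainder. At least $p/32$ coordinates are retained. Pair each run with its own set of $d$ unobserved coordinates. Let $B$ equal $\frac12\sqrt{L/n}$ on the resulting $d\times d$ blocks, and zero elsewhere.

The hypothesis on $c_0$ says that $s_*\sqrt{L/n}\le1$, so $\|B\|\le1/4$. Also $d(L/n)^{\gamma/2}\le c_0/2$. Thus $\Sigma=I+B+B^{\rm T}$ belongs to $\mathcal U$.

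A run $T$ meets at most $d/m+2$ footprints. By Cauchy–Schwarz, $\|H\mathbf 1_T\|^2\ge d^2/(d+2m)$. Hence
$$p^{-1}\|BH^{\rm T}\|_F^2\ge c\,\frac Ln\,\frac{d^2}{d+2m}\asymp\frac Ln\min\{\rho s_*^2,\ s_*\},$$
which is the expression in the theorem.

Since $L\le n$, Bernstein's inequality and a union bound give $\max_{i,j}|S_{ij}-\sigma_{ij}|\le C_1\sqrt{L/n}$ with probability at least $1/2$, for an absolute constant $C_1$. Take $M_0=C_1+1$. On that event the thresholded matrix is diagonal, so the unobserved coordinates of $\hat x^a$ do not depend on $y$. The error of (2.1) is invariant in law under shifts of $x^f$, so we may take $x^f=0$. Then $V=0$ in (S.8) on this event, and the claim follows. ∎

*Proof of Theorem 4.2.* For $H_1$, exactly $q$ of the $b_j$ equal $\sqrt L$ and the others vanish. The double sum in Proposition 3.1(i) is then at most $2qsL^{1-\gamma/2}$. Together with the deterministic bound in that proposition and Lemma 3.1, this gives the upper bound.

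For the lower bound, use (S.7) and case (A) of Lemma S.4, with $m=d=1$, $a^2=L$ and $r=\lfloor s_*/2\rfloor\le p^{1-\delta}$. ∎
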